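\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cs}{\mathcal{S}}
\allowdisplaybreaks

\title{The Download Cost of Private Membership Aggregation with Colluding Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private membership aggregation (PMA) with colluding parties. A user learns how many of $M$ parties hold an element, the element is hidden from any $T$ parties, and each party's set is hidden from any $X$ others. The scheme of Nomeir, Vithana and Ulukus downloads at least $(X+T+1)\log(M+1)$ bits. We determine how far this can be lowered when the universe of elements is sufficiently large. With fixed-length answers, the optimal download is $\Theta(\log M+M\log\frac{M}{M-X-T})$ for all $X+T<M$. When download is measured by the entropy of the answers, as in the original formulation, the optimum is not even linear in $T$. We find it up to a constant factor for uniformly random sets, fixed $X$ and $X+T\le M/2$. In particular, it is $\Theta(\log M)$ for $T\le M^{1/2-\epsilon}$ with fixed $\epsilon>0$, and $\Theta(\frac{T^2}{M}\log\frac MT)$ for $T\ge\sqrt{M\log M}$. Our schemes have zero error and perfect symmetric privacy, and use one round of exchange among the parties. The upload is unrestricted, and in the second scheme it is exponential in the size of the universe.
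\end{abstract}

\section{Introduction}
Many secure computations ask a question about sets held by different parties. Private set intersection (PSI) asks for the common elements, and has been studied information-theoretically through private information retrieval (PIR) \cite{mppsi}. In $K$-PSI \cite{kpsi}, the question is whether an element occurs in at least $K$ of the sets.

Nomeir, Vithana and Ulukus \cite{pma} introduced private membership aggregation (PMA), which asks for the exact number of occurrences. In their type II model there are $M$ parties with $N$ databases each, any $T$ parties may pool their queries, and any $X$ parties may pool their storage. Using cross-subspace alignment (CSA) \cite{csa}, they achieve a download of $N(X+T)+1$ field symbols. Their Theorem~3 is the case $X=1$, and their Remark~13 covers general $X$. Using one database per party removes the factor $N$, which leaves at least $(X+T+1)\log(M+1)$ bits. They give no converse. A quantum variant is studied in \cite{qpma}.

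For long messages, the cost of collusion can be spread over many symbols. This is done for secure storage in \cite{csa}, for linear combinations of distributed data in \cite{cheng}, and for polynomials in \cite{hss}. Algebraic geometry codes allow smaller fields \cite{ag}. These methods do not directly help in PMA. There the user wants a single symbol, and adding shares yields the integer count only if the characteristic exceeds $M$.

In this paper, we give order-optimal schemes and converses for type II PMA under two measures of download. With fixed-length answers, the product $(X+T)\log M$ becomes the \emph{sum} $X+T+\log M$ as long as $(X+T)/M$ is bounded away from one. We also determine the growth of the cost beyond that range. Under the entropy measure defined in \cite{pma}, with $X$ fixed, the download is \emph{logarithmic} in $M$ for up to $M^{1/2-\epsilon}$ colluding parties. Above $\sqrt M$, it is $T^2/M$ up to logarithmic factors. The converses cover nonlinear schemes and any amount of prior interaction among the parties.

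Our first scheme uses share conversion, as in \cite{cdi,hss}, to obtain a sharing of the count that survives coarse rounding. Rounding prime-field symbols to save bandwidth is an idea of Con and Tamo \cite{contamo}. Our code is built from sparse matrices in the manner of \cite{expander,abnnr}. In the second scheme, most parties stay silent. It starts from the link between secret sharing and approximate degree \cite{bivw} and a variant of \v{S}palek's dual polynomial \cite{spalek}, which we extend from two secrets to many. The first converse adapts the spectral argument for orthogonal arrays \cite{friedman,bierbrauer}, and the second uses polynomials obtained from quantum search \cite{beals,dewolf}.

\section{Problem Formulation}
Logarithms are in base 2, random variables are discrete, and implied constants are absolute unless stated otherwise. Let $X,T\ge1$ and $t=X+T$. Party $i\in[M]$ has $N$ databases and an incidence vector $P_i\in\{0,1\}^E$. We take $P=(P_1,\dots,P_M)$ to be uniform. The user picks a uniform $\theta\in[E]$ and wants $\kappa^\theta=\sum_iP_i(\theta)$.

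The parties have private randomness, as well as common randomness $\cs$ unknown to the user. They first exchange messages. Let $V_i$ be everything party $i$ then knows, including $P_i$ and $\cs$. The user sends $Q^\theta_{ij}$ to database $j$ of party $i$, where $(\theta,Q^\theta)$ is independent of $(P,V)$. The answer $A^\theta_{ij}$ is a fixed function of $(Q^\theta_{ij},V_i)$. A single subscript collects all the databases of a party or of a set of parties. For all $\cx,\ct\subseteq[M]$ with $|\cx|\le X$ and $|\ct|\le T$, we require
\begin{align}
I(P_{\cx^c};V_\cx\,|\,P_\cx)&=0, \label{sec}\\
I(\theta;Q^\theta_\ct)&=0, \label{priv}\\
H(\kappa^\theta\,|\,\theta,Q^\theta,A^\theta)&=0, \label{dec}\\
I(P;Q^\theta,A^\theta\,|\,\theta,\kappa^\theta)&=0. \label{sym}
\end{align}
Condition \eqref{sec} is the security requirement of \cite{pma}, stated for the entire view of a coalition. Condition \eqref{sym} implies both its blind estimation and its symmetric privacy requirements. None of these conditions changes if $P$ has another prior of full support.

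The download cost of \cite{pma} and its fixed-length version are
\begin{align}
D=\sum_{i,j}H(A^\theta_{ij}),\qquad \bar D=\sum_{i,j}\log|\mathcal A_{ij}|,
\end{align}
where $\mathcal A_{ij}$ is the answer alphabet, fixed in advance. By \eqref{priv}, $D$ does not depend on $\theta$. Clearly $D\le\bar D$. Let $D^*$ and $\bar D^*$ be the infima over schemes satisfying \eqref{sec}--\eqref{sym}.

\section{Main Results}
Below, $E_0(M)$ is a threshold that depends only on $M$.

\begin{theorem}\label{thm1}
Let $t=X+T<M$. For all $N$ and $E$,
\begin{align}\label{ub1}
\bar D^*=O\Big(\log M+M\log\frac{M}{M-t}\Big),
\end{align}
and for $E\ge E_0(M)$,
\begin{align}\label{lb1}
\bar D^*\ge\max\Big\{\log(M+1),\ M\log\frac{M+1}{M-t}\Big\}.
\end{align}
If $t=o(\log M)$, then $\bar D^*=(1+o(1))\log M$ for all $N$ and $E$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $X+T\le M/2$, and define
\begin{align}
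R=\frac{M\log M}{T^2},\qquad s=\frac{T^2}{M}+\frac{\log M}{\log(2+R)}.
\end{align}
For all $N$ and $E$,
\begin{align}\label{ub2}
D^*=O\big((s+X)\log(M/T)\big),
\end{align}
and for $E\ge E_0(M)$ and uniform $P$,
\begin{align}\label{lb2}
D^*=\Omega\big(s\log(M/T)\big).
\end{align}
\end{theorem}

\begin{remark}
Since $s\ge1/2$, Theorem~\ref{thm2} is tight for every fixed $X$. This includes the setting of \cite[Theorem~3]{pma} with $T\le M/2-1$. For fixed $X$ and $\epsilon>0$, it gives
\begin{align*}
D^*=\begin{cases}
\Theta(\log M),& T\le M^{1/2-\epsilon},\\
\Theta(\log^2M/\log\log M),& T=\Theta(\sqrt M),\\
\Theta\big(\frac{T^2}{M}\log\frac MT\big),& T\ge\sqrt{M\log M}.
\end{cases}
\end{align*}
\end{remark}

\begin{remark}
The lower bounds do not use \eqref{sym}, so they also hold for non-symmetric PMA. The upper bounds hold for every prior. For $t\ge M$, Lemma~\ref{reduction} gives $D^*\ge E/M$, so no bound independent of $E$ exists.
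\end{remark}

\begin{remark}
If $N=1$, $t=M-1$ and $M+1$ is prime, the scheme of \cite{pma} over $\F_{M+1}$ meets \eqref{lb1} with equality.
\end{remark}

\begin{remark}
In both of our schemes, $(Q^\theta_\ell,A^\theta_\ell,\cs)$ is independent of $(\theta,P)$ for each party $\ell$. The eavesdropping constraints \cite[(7)--(9)]{pma}, which concern the links of one party at a time, therefore hold as well.
\end{remark}

\section{Proposed Schemes}
Each party uses at most one of its databases.

\subsection{Proposed Scheme for Fixed-Length Answers}\label{scheme1}
Let $q>M$ be prime, and identify $\F_q$ with $\{0,\dots,q-1\}$. An \emph{$(n,t,B)$ rounding code} consists of a subspace $\cy_0\subseteq\F_q^n$ and a vector $g$ such that the cosets $\cy_\kappa=\kappa g+\cy_0$ have two properties:
\begin{enumerate}
\item[R1)] For every $\cu\subseteq[n]$ with $|\cu|\le t$, some vector in $\cy_1$ vanishes on $\cu$.
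\item[R2)] The map $y\mapsto(\lfloor By_j/q\rfloor)_{j\in[n]}$ sends $\cy_0,\dots,\cy_M$ to pairwise disjoint sets.
\end{enumerate}
Given such a code with $n\le M$, parties $1,\dots,n$ act as servers. Below, $\cx$ ranges over the $X$-subsets of $[n]$.

\subsubsection*{Step 1: Distribution}
Party $i$ writes $P_i=\sum_\cx P_{i,\cx}$, with summands in $\F_q^E$ that are uniform subject to this sum. It sends $P_{i,\cx}$ to every server outside $\cx$. These servers store $\tilde P_\cx=\sum_iP_{i,\cx}$. Any $X$ parties miss a summand of every other party, so \eqref{sec} holds.

\subsubsection*{Step 2: Queries and Answers}
For each $\cx$ and each $e\in[E]$, the user independently draws a uniform vector
\begin{align}
z_{\cx,e}\in\{y\in\cy_{\mathbf 1(e=\theta)}:\ y_\cx=0\},
\end{align}
and sends its $j$th coordinate to server $j$. Let $\ct$ be a set of at most $T$ servers. By R1, the two possible affine spaces are translates of each other by a vector that vanishes on $\cx\cup\ct$. This proves \eqref{priv}.

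The common randomness supplies a uniform $S\in\cy_0$. Let
\begin{align}
y=S+\sum_{\cx}\sum_{e=1}^E\tilde P_\cx(e)\,z_{\cx,e}.
\end{align}
Server $j$ can compute $y_j$, because the terms with $j\in\cx$ vanish in coordinate $j$. It answers $\lfloor By_j/q\rfloor$.

\subsubsection*{Decoding}
Since $\sum_\cx\tilde P_\cx(\theta)=\kappa^\theta$, the vector $y$ is uniform on $\cy_{\kappa^\theta}$ given $(P,\theta,Q^\theta)$. This proves \eqref{sym}, and R2 gives \eqref{dec}.

The cost is $\bar D=n\log B$. We use the code of Lemma~\ref{codes}(a) with $n=\min(M,2t)$. If $t\le M/2$, the cost is $O(t+\log M)$, and $t\le M\log\frac M{M-t}$. Otherwise, let $\gamma=M-t<M/2$. The cost is $O(M\log\frac M\gamma+\frac M\gamma\log M)$, and $\frac1\gamma\log M\le\log\frac M\gamma+1\le2\log\frac M\gamma$. This proves \eqref{ub1}. Lemma~\ref{codes}(b) gives the upper bound in the last claim of Theorem~\ref{thm1}.

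\begin{remark}
For $X=1$ and $T\le M/4$, one may use a $(4T,2T,B)$ code and let $\cx$ range over four disjoint groups of $T$ servers. Each party and the user then send $O(TE\log M)$ bits before the answers, the same order as in \cite{pma} with $N=1$, and the download is $O(T+\log M)$.
\end{remark}

\subsection{Proposed Scheme for Low-Entropy Answers}\label{scheme2}
We replace each server above with a block of parties. Lemma~\ref{inner} shares a $K$-valued secret among $m\le90Kd^2$ parties so that any $d$ shares reveal nothing, all $m$ shares determine the secret, and the share entropies sum to $O(\log m)$.

Put $K=2+\lfloor\sqrt R\rfloor$. Since $R\le(M/T)^2$,
\begin{align}\label{Kbound}
\log K=\Theta(\log(2+R))=O(\log(M/T)).
\end{align}
We also have $KT^2/M=O(s)$. Indeed, $K=2$ if $R<1$, and otherwise $KT^2/M\le3\log M/\sqrt R$.

Let $T_0=\lceil\lambda(s+X)\rceil$ for a large absolute constant $\lambda\ge1$. If $T<2T_0$, the first scheme costs $O(s+X+\log M)$. This satisfies \eqref{ub2}, because $\log M\le s\log(2+R)$. Otherwise, set
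\begin{align}
d=\lfloor T/T_0\rfloor\ge2,\qquad n=2(X+T_0)\le4T_0 .
\end{align}
Then $nm\le360KT^2/T_0\le M$, so we can form $n$ disjoint blocks of $m$ parties. They play the $n$ servers of Section~\ref{scheme1}, with $T_0$ in place of $T$.

By Lemma~\ref{codes}(a), $\log B=O(1+s^{-1}\log M)=O(\log K)$. A server's answer $a$ thus has $O(1)$ digits in base $K$. We share these independently by Lemma~\ref{inner}. All probabilities in that lemma are rational, so the vector of $m$ shares can be written as $\mathrm{Sh}(a,\omega)$, with $\omega$ uniform on a finite set $\mathcal O$.

\subsubsection*{Step 1: Distribution}
Everything intended for server $j$ goes to all members of block $j$. They hold the state $\sigma_j=((\tilde P_\cx)_{\cx\not\ni j},S_j)$. Any $X$ parties meet at most $X$ blocks, so \eqref{sec} holds.

\subsubsection*{Step 2: Queries and Answers}
The user generates the queries of the first scheme but does not send them. Let $a_j(\sigma)$ be the answer that server $j$ would give in state $\sigma$. For every $j$ and every possible $\sigma$, the user draws an independent uniform permutation $\pi_{j,\sigma}$ of $\mathcal O$. Member $l$ of block $j$ receives the table
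\begin{align}
(\sigma,\omega)\mapsto\mathrm{Sh}\big(a_j(\sigma),\pi_{j,\sigma}(\omega)\big)_l .
\end{align}
It returns entry $(\sigma_j,\omega_j)$, where $\omega_1,\dots,\omega_n$ are independent uniform elements of $\mathcal O$ taken from the common randomness.

For each $\sigma$, any $d$ members of a block see a uniformly ordered multiset, and this multiset does not depend on $a_j(\sigma)$. A coalition of $T$ parties has more than $d$ members in at most $T/(d+1)<T_0$ blocks. Its tables can therefore be generated from $T_0$ of the original queries, which proves \eqref{priv}.

\subsubsection*{Decoding}
Given the user's randomness and the states, the blocks return fresh, independent sharings of the values $a_j(\sigma_j)$. Hence \eqref{dec} and \eqref{sym} follow from the first scheme. Each answer is distributed as a share, so $D=O(n\log m)$. Now $d\le T/s\le M/T$ and \eqref{Kbound} give \eqref{ub2}.

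\begin{remark}
Most shares in Lemma~\ref{inner} equal a blank symbol $\perp$. If blanks are not transmitted, only $O(s+X)$ parties speak in expectation. The tables have size exponential in $E$.
\end{remark}

\section{Conclusions}
For large universes, we determined the order of the fixed-length download cost of type II PMA whenever $X+T<M$. We did the same for the entropy cost with uniform sets, fixed $X$ and $X+T\le M/2$. The two costs differ polynomially: at $T=\sqrt M$ they are $\Theta(\sqrt M)$ and $\Theta(\log^2M/\log\log M)$. We have not optimized the constants or the decoding time. The entropy cost for large $X$ or for $t/M\to1$ remains open, as do both costs for small universes.

\section{Appendix: Proofs}
Lemmas~\ref{sparse}--\ref{codes} construct the rounding codes, and Lemma~\ref{inner} constructs the sharing used in Section~\ref{scheme2}. Lemma~\ref{reduction} is common to both converses. Lemmas~\ref{conv1} and~\ref{conv2} complete Theorems~\ref{thm1} and~\ref{thm2}, respectively.

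\begin{lemma}\label{sparse}
Let $0\le a\le r$ and $k\ge20\sqrt{ra}$ be integers. There is an $r\times k$ matrix $G$ of nonnegative integers, with row sums at most 4, in which any $a$ rows are linearly independent over every field.
\end{lemma}

\begin{Proof}
For $a=0$, take $G=0$. Otherwise, each row throws four balls independently and uniformly into the $k$ columns, and $G$ records the counts. In a minimal dependent set of $b\le a$ rows, no column receives exactly one of their $4b$ balls. These balls therefore occupy at most $2b$ columns. The probability that this happens for some $b$ rows is at most
\begin{align}
\binom rb\binom k{2b}\Big(\frac{2b}k\Big)^{4b}\le\Big(\frac{4e^3rb}{k^2}\Big)^b\le4^{-b}.
\end{align}
The sum over $b\ge1$ is less than one.
\end{Proof}

\begin{lemma}\label{round}
Let $F\in\mathbb Z^{r\times n}$ and $G\in\mathbb Z^{r\times k}$, and let $\rho\ge1$ bound the average $\ell_1$ norm of the rows of $[F\ G]$. Let $B$ be an integer with $B^{r-k}\ge(M+1)(4\rho)^r$, and let $q\ge\max(B,M+1)$ be prime. Suppose that any $n-t$ columns of $F$, together with the columns of $G$, span $\F_q^r$. Then there is an $(n,t,B)$ rounding code.
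\end{lemma}

\begin{Proof}
Let $u=\lceil q/B\rceil\le2q/B$, and define
\begin{align}
\mathcal B=\{Fx+Gz:\ x\in\mathbb Z^n,\ \|x\|_\infty<u,\ z\in\F_q^k\}\subseteq\F_q^r .
\end{align}
Write $z=uz'+z''$, with $0\le z'_l<B$ and $0\le z''_l<u$. If row $i$ has norm $\rho_i$, coordinate $i$ of $Fx+Gz''$ takes at most $2\rho_i(u-1)+1$ values. By the AM--GM inequality,
\begin{align}
|\mathcal B|\le B^k(2\rho u)^r\le q^r/(M+1).
\end{align}
For uniform $v\in\F_q^r$, each of $v,2v,\dots,Mv$ is uniform. Hence there is a $v$ for which none of them lies in $\mathcal B$. Set
\begin{align}
\cy_\kappa=\{y\in\F_q^n:\ Fy-\kappa v\in\operatorname{im}G\}.
\end{align}
The spanning assumption gives R1, and $\cy_\kappa=\kappa g+\cy_0$ for any $g\in\cy_1$. If $y\in\cy_\kappa$ and $y'\in\cy_{\kappa'}$ have the same rounding, then $\|y-y'\|_\infty<u$, so $(\kappa-\kappa')v\in\mathcal B$. This is impossible for $0\le\kappa'<\kappa\le M$, which proves R2.
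\end{Proof}

\begin{lemma}\label{codes}
(a) For $t<n\le2t$, there is an $(n,t,B)$ rounding code with
\begin{align}
\log B=O\Big(\log\frac n{n-t}+\frac{\log M}{n-t}\Big).
\end{align}
(b) If $t=o(\log M)$, there is one with $n=o(\log M)$ and $n\log B\le(1+o(1))\log M$.
\end{lemma}

\begin{Proof}
(a) Let $\gamma=n-t$, $r=\lceil\gamma/2\rceil$ and $k=\lfloor r/2\rfloor$. Take $G$ from Lemma~\ref{sparse} with $a=\lfloor r/3600\rfloor$. Every nonzero $c$ with $c^\top G=0$ then has more than $r/3600$ nonzero entries. Put
\begin{align*}
L&=\lceil72(n/\gamma)^2\rceil,& h&=\lceil3600\ln L\rceil,\\
\rho&=4+nhL/r,& B&=\lceil16\rho^2(M+1)^{2/r}\rceil .
\end{align*}
Since $n/\gamma\ge2$, we have $\rho=(n/\gamma)^{O(1)}$, so $B$ has the claimed size. Let $q$ be the least prime with $q\ge\max(B,M+1)$, and note that $q\ge L$.

Draw each column of $F$ independently as a sum of $h$ independent terms. Each term is a uniform standard basis vector times an independent uniform element of $[L]$. The conditions on $\rho$ and $B$ in Lemma~\ref{round} hold, so only the spanning condition remains.

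Fix $\gamma$ columns and expose them one at a time. Suppose that the span of $G$ and the exposed columns is a proper subspace, and choose $c\ne0$ that annihilates it. The next column misses the support of $c$ with probability at most $e^{-h/3600}\le1/L$. If one of its terms hits the support, then given the other terms, at most one value of that term's coefficient makes the column orthogonal to $c$. Thus the span fails to grow with probability at most $2/L$.

If the final span is proper, at least $\gamma-r+1\ge\gamma/2$ such failures occurred. The probability that this happens for some set of $\gamma$ columns is at most
\begin{align}
\binom n\gamma2^\gamma(2/L)^{\gamma/2}\le(2e/6)^\gamma<1 .
\end{align}

(b) Let $n=r=\lceil\sqrt{t\log M}\rceil$ and $k=\lceil20\sqrt{rt}\rceil=o(r)$. Take $F=I$, and take $G$ from Lemma~\ref{sparse} with $a=t$. The spanning condition holds because any $t$ rows of $G$ are independent. Lemma~\ref{round} with $\rho=5$ gives
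\begin{align}
n\log B\le\frac r{r-k}\big(\log(M+1)+r\log20\big)+r,
\end{align}
which is $(1+o(1))\log M$.
\end{Proof}

\begin{lemma}\label{inner}
For integers $K,d\ge2$, there are $m\le90Kd^2$ and distributions $\mu_0,\dots,\mu_{K-1}$ on $(\mathbb Z_K\cup\{\perp\})^m$ with rational probabilities, disjoint supports, and identical marginals on any $d$ coordinates. Under each, the expected number of coordinates other than $\perp$ is $O(1)$, and the coordinate entropies sum to $O(\log m)$.
\end{lemma}

\begin{Proof}
The basic sharing gives two parties symbols that add up to the secret. We cancel its leakage using rare patterns in which many parties speak. In those patterns, the number of speakers encodes the secret.

\emph{A norm on polynomials.}
Let $\mathcal N=\{0,1,4,\dots,d^2\}\cup\{2,3\}$. For $x\in\mathcal N$, put
\begin{align}
\psi(x)=\prod_{y\in\mathcal N\setminus\{x\}}\frac1{x-y},\qquad\beta(x)=\Big|\frac{\psi(x)}{\psi(0)}\Big| .
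\end{align}
We have $|\psi(0)|^{-1}=6(d!)^2$. For $1\le i\le d$,
\begin{align*}
\prod_{0\le l\le d,\ l\ne i}|i^2-l^2|=\tfrac12(d+i)!\,(d-i)!\ge\tfrac12(d!)^2,
\end{align*}
so $\beta(i^2)\le12/((i^2-2)(i^2-3))$. For $x\in\{2,3\}$, we have $\beta(x)=\frac6x\prod_{l=1}^d|1-x/l^2|^{-1}=O(1)$. Therefore
\begin{align}\label{moment}
\beta(0)=1,\qquad\sum_{x\in\mathcal N}(x+1)\beta(x)=O(1).
\end{align}
For polynomials $p$ of degree at most $d+2=|\mathcal N|-1$, let $\|p\|=\sum_x\beta(x)|p(x)|$. Differentiating the Lagrange formula gives, for $x\in\mathcal N$,
\begin{align}
\psi(x)p'(x)=\sum_{y\in\mathcal N\setminus\{x\}}\frac{\psi(x)p(x)+\psi(y)p(y)}{x-y}.
\end{align}
Moreover, $\sum_{y\ne x}|x-y|^{-1}\le6$. This follows from $|i^2-l^2|\ge(i-l)^2$ when $x$ is a square, and by direct summation for $x=2,3$. Hence $\|p'\|\le12\|p\|$, and Taylor's formula gives
\begin{align}\label{shift}
\|p(\cdot+u)-p\|\le(e^{12|u|}-1)\|p\|,\qquad u\in\mathbb R.
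\end{align}

\emph{Two interpolation formulas.}
A linear functional bounded by $\epsilon\|p\|$ has the form $\sum_x\eta(x)p(x)$ with $|\eta|\le\epsilon\beta$, as one sees by applying it to the Lagrange basis. Let $W=30K$, and fix a secret $\xi\in\{0,\dots,K-1\}$. Put $u=-1-\xi/W$. Define rational coefficients $\beta_\xi$ and $\eta_\xi$ by
\begin{align}
\textstyle\sum_x\beta_\xi(x)p(x)&=\textstyle\sum_x\beta(x)p(x-\xi/W),\\
\textstyle\sum_x\eta_\xi(x)p(x)&=p(u+1/W)-p(u).
\end{align}
By \eqref{shift}, $|\beta_\xi-\beta|\le(e^{0.4}-1)\beta\le\beta/2$. Since $\beta(0)=1$ and $|u|\le2$, \eqref{shift} also gives $|\eta_\xi|\le e^{24}(e^{12/W}-1)\beta$. Thus, for an absolute integer constant $c_1$,
\begin{align}\label{dom}
\beta/2\le\beta_\xi\le3\beta/2,\qquad|\eta_\xi|\le(c_1/W)\beta_\xi .
\end{align}
Now view $\beta_\xi$ and $\eta_\xi$ as measures on integers $w$, by moving the mass at $x$ to $w=W(x+1)+\xi$. For a polynomial $f$ of degree at most $d$, take $p(x)=f(W(x+1)+\xi)$. This gives
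\begin{align}\label{match}
\int f\,\mathrm d\beta_\xi=\int f\,\mathrm d\beta_0,\qquad\int f\,\mathrm d\eta_\xi=f(1)-f(0).
\end{align}

\emph{The distributions.}
Split $m=2W(d^2+2)\le90Kd^2$ coordinates into two halves. Let $\nu$ be a signed measure on $\{0,\dots,m/2\}$ and $a\in\mathbb Z_K$. Write $\nu^a$ for the mixture, with weights $\nu(w)$, of the laws that put $a$ on a uniform $w$-subset of one half and $\perp$ on the rest of that half. Let $\delta$ be the unit mass at $w=1$. With sums of symbols taken in $\mathbb Z_K$, define
\begin{align}\label{mu}
\tilde\mu_\xi={}&\frac1K\sum_{a+b=\xi}\big(\delta^a\otimes\delta^b-\eta_\xi^a\otimes\eta_\xi^b\big)\nonumber\\
&+\frac{c_1^2}{KW^2}\sum_{a,b}\beta_\xi^a\otimes\beta_\xi^b .
\end{align}
By \eqref{dom}, the last sum dominates the $\eta_\xi$ terms. Hence $\tilde\mu_\xi$ is nonnegative and has mass at least one.

Every string in its support determines $\xi$. If each half has one non-blank symbol, $\xi$ is their sum. Otherwise, $\xi$ is the number of non-blank symbols in either half, modulo $W$.

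The probability that a uniform $w$-subset shows a given pattern on $d$ coordinates is a polynomial in $w$ of degree at most $d$. Let $o$ be the unit mass at the all-blank half. By \eqref{match}, when computing a marginal on $d$ coordinates we may replace $\beta_\xi^a$ by $\beta_0^a$, and $\eta_\xi^a$ by $\delta^a-o$. The first line of \eqref{mu} becomes
\begin{align}
\frac1K\sum_{a}(\delta^a\otimes o+o\otimes\delta^a)-o\otimes o .
\end{align}
Thus neither these marginals nor the total mass depends on $\xi$. Let $\mu_\xi$ be $\tilde\mu_\xi$ normalized.

By \eqref{moment} and \eqref{dom}, the expected number $\bar w$ of non-blank symbols is at most $2+O(K/W^2)\cdot O(W)=O(1)$. By concavity, the coordinate entropies sum to at most $\bar w\log(emK/\bar w)=O(\log m)$.
\end{Proof}

\begin{lemma}\label{reduction}
Under \eqref{sec} and \eqref{priv}, every $\cu\subseteq[M]$ with $|\cu|\le t$ satisfies
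\begin{align}
I(\kappa^\theta;A^\theta_\cu\,|\,\theta,Q^\theta)\le MD/E .
\end{align}
\end{lemma}

\begin{Proof}
Let $P_{-i}$ denote all incidence vectors other than $P_i$. For each fixed $\theta$, the chain rule and independence of the parties' vectors give
\begin{align}\label{chain}
I(\kappa^\theta;A^\theta_\cu|Q^\theta)\le\sum_{i=1}^MI(P_i(\theta);A^\theta_\cu|Q^\theta,P_{-i}).
\end{align}
Fix $i$. As $T\ge1$, we can split $\cu$ into $\cx$ and $\ct$ with $|\cx|\le X$, $|\ct|\le T$ and $i\notin\cx$. The answers $A^\theta_\cx$ are functions of $(Q^\theta,V_\cx)$. By \eqref{sec}, $P_i$ is independent of $(Q^\theta,V_\cx,P_{-i})$. So the $i$th term is at most
\begin{align}\label{term}
I(P_i(\theta);A^\theta_\ct\,|\,Q^\theta_\ct,V_\cx,P_{-i}).
\end{align}
Here the other queries were dropped because, given $Q^\theta_\ct$, they are independent of $(P,V,A^\theta_\ct)$. By \eqref{priv}, the law of $(P,V,Q^\theta_\ct,A^\theta_\ct)$ does not depend on $\theta$. The bits of $P_i$ are independent under the conditioning in \eqref{term}. Hence the sum of \eqref{term} over $\theta$ is at most $H(A_\ct)\le D$. Averaging \eqref{chain} over $\theta$ proves the lemma.
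\end{Proof}

\begin{lemma}\label{conv1}
A scheme satisfying \eqref{sec}--\eqref{dec} has $\bar D\ge\log(M+1)$. If $t<M$ and $E\ge E_0(M)$, it also has $\bar D\ge M\log\frac{M+1}{M-t}$.
\end{lemma}

\begin{Proof}
For fixed $(\theta,Q^\theta)$, the answers distinguish $M+1$ counts, which gives the first bound.

Suppose that the second bound fails for infinitely many $E$. For each such $E$, Lemma~\ref{reduction} gives a value of $(\theta,Q^\theta)$ conditioned on which
\begin{align}
\sum_{|\cu|=t}I(\kappa^\theta;A^\theta_\cu)\le2^MM\bar D/E .
\end{align}
The count is still binomial under this conditioning. Let $\nu_\ell$ be the law of $A^\theta$ when we further condition on $\kappa^\theta=\ell$. Let $m_i=\prod_j|\mathcal A_{ij}|$. These sizes are bounded, so along a subsequence the sizes and supports are constant and the $\nu_\ell$ converge. The limits $\nu_0,\dots,\nu_M$ have disjoint supports and identical marginals on any $t$ coordinates.

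Use the Euclidean norm on functions on $\prod_i[m_i]$, and let $\Pi_i$ average over coordinate $i$. The $\Pi_i$ are commuting orthogonal projections. Put $\gamma=M-t$. Any product of $\gamma$ distinct $\Pi_i$ annihilates $f=\nu_k-\nu_\ell$. Expanding $f$ in joint eigenspaces therefore gives
\begin{align}\label{spec}
\sum_i\|\Pi_if\|^2\le(\gamma-1)\|f\|^2 .
\end{align}
Let $Z=\sum_\ell\|\nu_\ell\|^2$. By disjointness, $\sum_{k<\ell}\|\nu_k-\nu_\ell\|^2=MZ$.

A line $\Lambda$ in direction $i$ has $m_i$ points, so it meets at most $m_i$ supports. The Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{k<\ell}\big(\nu_k(\Lambda)-\nu_\ell(\Lambda)\big)^2\ge(M+1-m_i)^+\sum_\ell\nu_\ell(\Lambda)^2 .
\end{align*}
Summing over the lines in direction $i$, we have $\|\Pi_if\|^2=m_i^{-1}\sum_\Lambda f(\Lambda)^2$. Nonnegativity gives $\sum_\Lambda\sum_\ell\nu_\ell(\Lambda)^2\ge Z$. Adding \eqref{spec} over $k<\ell$ and dividing by $Z$ now yields
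\begin{align}
\sum_i\frac{M+1-m_i}{m_i}\le(\gamma-1)M .
\end{align}
Equivalently, $\frac1M\sum_im_i^{-1}\le\gamma/(M+1)$. The AM--GM inequality gives $\bar D=\sum_i\log m_i\ge M\log\frac{M+1}\gamma$, a contradiction.
\end{Proof}

\medskip
The last proof uses two published facts. Given $z\in\{0,1\}^n$ of weight at most $k$, a quantum algorithm finds its support with certainty in $O(\sqrt{nk})$ queries \cite{dewolf}. The output probabilities of an algorithm making $h$ queries are polynomials in $z$ of degree at most $2h$ \cite{beals}. Together they give an absolute constant $c_0\ge1$ with the following property. For every $n$ and real $k\ge0$, there are polynomials $\phi_J$, indexed by the sets $J\subseteq[n]$ with $|J|\le k$, such that
\begin{enumerate}
\item $\deg\phi_J+|J|\le c_0\sqrt{nk}$;
\item $(\phi_J(z))_J$ is a probability vector for every $z\in\{0,1\}^n$;
\item $\phi_{\operatorname{supp}z}(z)=1$ whenever $z$ has weight at most $k$.
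\end{enumerate}
We call drawing $J$ from this vector a \emph{$k$-search} of $z$.

\begin{lemma}\label{conv2}
If $t\le M/2$ and $E\ge E_0(M)$, a scheme satisfying \eqref{sec}--\eqref{dec} has $D=\Omega(s\log(M/T))$.
\end{lemma}

\begin{Proof}
Each value of the binomial variable $\kappa^\theta$ has probability at most $M^{-1/2}$. Hence $D\ge H(\kappa^\theta)\ge\frac12\log M$. This settles bounded $M$. It also settles $T\le M^{1/3}$, where $s\le4$.

So let $M$ be large and $T>M^{1/3}$, and put $\tau=\sqrt{T/M}$. We have $T\sqrt\tau=\frac{T^2}M(\frac MT)^{3/4}$ and $T\sqrt\tau\ge M^{1/6}$. Thus $T\sqrt\tau=\Omega(s\log(M/T))$, and we may assume
\begin{align}\label{small}
D\le T\sqrt\tau/(32c_0).
\end{align}

\emph{Few parties are active.}
Let $o_i$ be a most likely value of $A_i^\theta$, whose law does not depend on $\theta$. Call party $i$ active if $A_i^\theta\ne o_i$, and let $\epsilon_i$ be the probability of this event. Then $H(A^\theta_i)\ge\epsilon_i$ and $H(A^\theta_i)\ge\epsilon_i\log(1/\epsilon_i)$. The set $\mathcal G=\{i:\epsilon_i>\tau\}$ therefore has at most $D/\tau$ elements. Define
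\begin{align}
k=\frac{8D}{\log(M/T)},\qquad\alpha=\min\Big\{1,\frac{T^2}{16c_0^2Mk}\Big\}.
\end{align}
The expected number of active parties is at most $D$ in $\mathcal G$, and at most $k/4$ outside it. By Markov's inequality, with probability at least $1/2$ these numbers are at most $4D$ and $k$, respectively.

\emph{A low-degree guess.}
Form a set $\mathcal H$ by including each party outside $\mathcal G$ independently with probability $\alpha$. Replace it by the empty set if $|\mathcal H|>k+2\alpha M$. Any given set of at most $k$ parties outside $\mathcal G$ lies in $\mathcal H$ with probability at least $\alpha^k/2$.

Run a $4D$-search of the activity pattern on $\mathcal G$, and a $k$-search of the pattern on $\mathcal H$. Keep the answers of the parties found, and replace every other answer by $o_i$. Apply the user's decoder, extended arbitrarily to all answer vectors, to obtain $\hat\kappa$. The result is correct whenever all active parties are found, so
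\begin{align}\label{succ}
\mathbb P(\hat\kappa=\kappa^\theta)\ge\alpha^k/4 .
\end{align}

For fixed $(\theta,Q^\theta)$, let $\Phi_\ell(a)\in[0,1]$ be the probability that the procedure outputs $\ell$ on answer vector $a$. It is a sum of functions, each depending on at most
\begin{align}
c_0\sqrt{4D^2/\tau}+c_0\sqrt{k(k+2\alpha M)}\le T
\end{align}
coordinates of $a$. Here we used \eqref{small}, which also gives $k\le T/(4c_0)$. Inclusion--exclusion now gives $\Phi_\ell=\sum_{|\cu|\le T}\Phi_{\ell,\cu}$, where
\begin{align}
\Phi_{\ell,\cu}(a_\cu)=\sum_{J\subseteq\cu}(-1)^{|\cu\setminus J|}\Phi_\ell(a_J,o_{J^c})
\end{align}
is bounded in absolute value by $2^T$.

Let $\kappa'$ be a copy of $\kappa^\theta$ independent of everything else. By Lemma~\ref{reduction} and Pinsker's inequality, the laws of $(\kappa^\theta,\theta,Q^\theta,A^\theta_\cu)$ and $(\kappa',\theta,Q^\theta,A^\theta_\cu)$ are within $\ell_1$ distance $\sqrt{2MD/E}$. Therefore
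\begin{align}
\mathbb P(\hat\kappa=\kappa^\theta)\le\mathbb P(\hat\kappa=\kappa')+2^{M+T}\sqrt{2MD/E}.
\end{align}
The first term is at most $M^{-1/2}$. Since $D\le M$, the second is at most $\frac14M^{-1/2}$ for $E\ge E_0(M)$. With \eqref{succ}, we obtain $\alpha^k\le5M^{-1/2}$.

\emph{Conclusion.}
For large $M$, this forces $\alpha<1$ and
\begin{align}\label{final}
k\log\frac{16c_0^2Mk}{T^2}\ge\frac13\log M .
\end{align}
From $\alpha<1$ we get $k=\Omega(T^2/M)$. If $k<\log M$, then $Mk/T^2<R$, and \eqref{final} gives $k=\Omega(\log M/\log(2+R))$. If $k\ge\log M$, this last bound is immediate. Thus $k=\Omega(s)$, and $D=\frac k8\log(M/T)$ has the claimed order.
\end{Proof}

\end{document}
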